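# Fixed-Size Uniform Reliability of Unions of Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The *uniform reliability* of a Boolean query over a database is the number of subsets of the database that satisfy the query. For Conjunctive Queries (CQs) without self-joins, computing it is known to take polynomial time for hierarchical queries and to be #P-hard for all others. The same holds if we count only the subsets with a given number $k$ of facts.

We ask whether a small $k$ makes the problem easier. We answer this for every fixed Boolean combination of CQs, self-joins included, and so for every union of CQs (UCQ). Either the counts for all sizes are computable in polynomial time, or the problem is #W[1]-hard in $k$ and, under the Exponential Time Hypothesis, cannot be solved in time $g(k)\,n^{o(k/\log k)}$ on $n$ facts. The two cases are separated unconditionally: the first holds exactly when the counts are determined by the Weisfeiler–Leman test of some fixed dimension. For CQs without self-joins, it holds exactly for the hierarchical queries. On databases with duplicate facts, the tractable constant-free UCQs are the safe ones of Dalvi and Suciu, assuming FPT ≠ #W[1]. On ordinary databases the boundary is different, as we show with an unsafe UCQ that is tractable.

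## 1. Introduction

A *tuple-independent probabilistic database* keeps each of its facts at random, with a probability attached to that fact. Dalvi and Suciu determined the cost of computing the probability of a query in this model, first for CQs without self-joins [DS07] and then for all UCQs [DS12]. The *safe* queries take polynomial time, and the *unsafe* ones are #P-hard. Without self-joins, the safe CQs are the *hierarchical* ones.

Amarilli and Kimelfeld [AK22] proved that a non-hierarchical CQ without self-joins stays #P-hard when every probability is $\frac12$. This is the *uniform reliability* problem, where we count the subinstances that satisfy the query. They noted that their dichotomy carries over to counting the satisfying subinstances with exactly $k$ facts. These finer counts underlie the computation of Shapley values [LBKS20]. They give the probability that a random sample of $k$ facts satisfies the query, and the first few of them govern the reliability when facts are rarely present.

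That hardness result lets $k$ grow with the database, so it says nothing about small samples. For small $k$ we can try all of the roughly $n^k$ subsets. Can we do substantially better, say in time $g(k)\,n^{O(1)}$? Some #P-hard problems allow this, such as counting the vertex covers of size $k$ [FG04].

In this paper, we show that UCQs, and more generally Boolean combinations of CQs, have no such middle ground (Theorem 3.2). For each query, either all the counts are computable in polynomial time, or the problem is #W[1]-hard. In the second case, the exponent of exhaustive search is optimal up to a logarithmic factor, under the Exponential Time Hypothesis (ETH).

The classification also has a description that needs no complexity assumption. A query is in the first case exactly when its counts are determined by counting logic with a fixed number of variables, or equivalently by the Weisfeiler–Leman test of a fixed dimension.

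We then locate the boundary (Theorem 3.3). For CQs without self-joins, it is again the property of being hierarchical. For constant-free UCQs on databases with duplicate facts, it is safety, assuming FPT ≠ #W[1]. Without duplicates it is not safety: we give an unsafe UCQ whose counts of every size are computable in polynomial time. Unless FP = #P, this query also refutes the conjecture that uniform reliability is #P-hard for every unsafe UCQ [Ama23, Conjecture 1.2].

The proof rests on one test. After an inclusion–exclusion step, we condition on the absence of certain connected patterns, and ask whether two facts that share no element can be correlated. If they cannot, a simple identity lowers the arity of the problem. If they can, we use the correlation to count subgraphs.

**Related work.** Kenig and Suciu [KS21] showed that unsafe UCQs stay #P-hard with probabilities $\frac12$ and $1$, and that $\frac12$ alone suffices for a subclass. Amarilli [Ama23] proved the hardness of uniform reliability for unbounded homomorphism-closed graph queries. Counts of a fixed size are related to Shapley values in [LBKS20, KOS24, BFL24]. These works do not treat the size as a parameter.

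In parameterized complexity, Curticapean, Dell and Marx [CDM17] classify linear combinations of subgraph counts by the treewidth of their expansions into homomorphism counts. Roth, Schmitt and Wellnitz [RSW21] apply this approach to counting the $k$-edge subgraphs with a given property, and classify the minor-closed properties. In that framework, bounded treewidth yields fixed-parameter tractability, whereas we need polynomial time for all $k$. The Weisfeiler–Leman dimension of a different quantity, the number of answers to a CQ, is determined in [GGR24].

Several of our tools come from earlier work. The decomposition in Section 4 is a form of the inclusion–exclusion step of [DS12]. Long gadgets and nonvanishing $2\times2$ determinants are central to [DS12, KS21, AK22]. Reading spins off an algebra of glued structures follows [FLS07], and interpolation with parallel edges follows [DG00]. The partitions in Section 7 are the *fractures* of [RSW21].

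**Organization.** Section 2 fixes notation, and Section 3 states the results. Section 4 gives the algorithm and reduces the dichotomy to a single hardness theorem, which Sections 5–7 prove. Section 8 locates the boundary, and Section 9 lists open problems.

## 2. Preliminaries

**Databases and queries.** We fix a finite schema and an infinite set of constants. A *fact* is a relation symbol applied to constants, and an *instance* is a finite set of facts. We write $I+\alpha$ and $I-\alpha$ for adding and removing a fact. A *CQ* is an existentially quantified conjunction of atoms, possibly with constants, and a *UCQ* is a disjunction of CQs. We identify a query with its indicator function on instances.

A CQ is *without self-joins* if no relation symbol occurs twice. It is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint.

**Reliability polynomials.** For a rational-valued function $f$ on instances and an indeterminate $p$, let
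$$P_f(I)=\sum_{J\subseteq I}f(J)\,p^{|J|}(1-p)^{|I\setminus J|}.$$
This is the expectation of $f$ when each fact is kept independently with probability $p$.

**Counting logic.** Let $K$ be a finite set of constants. We regard an instance as a structure on a finite domain that contains its constants and $K$, with the members of $K$ named. Two instances are *$t$-equivalent over $K$* if, for some choice of these domains, they satisfy the same $t$-variable sentences of first-order logic with counting quantifiers. For graphs, this is indistinguishability by the $(t-1)$-dimensional Weisfeiler–Leman test [CFI92].

Equivalently, Duplicator wins the bijective $t$-pebble game [Hel96]. Leaving $a$ pebbles in place gives the following property.

**(E)** If two structures are $(t+a)$-equivalent, there is a bijection between their $a$-tuples such that naming corresponding tuples gives $t$-equivalent structures.

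**Colorful subgraphs.** A *template* is a bipartite graph $H$ with all degrees in $\{1,2,3\}$, and $|H|$ is its number of edges. An *$H$-colored graph* is a graph $G$ with a homomorphism to $H$. We write $V_h$ for the set of vertices of color $h$. Let $\mathrm{col}(H,G)$ be the number of ways to choose one vertex of each color so that adjacent colors receive adjacent vertices.

**Theorem 2.1** ([FG04, Mar10, CFI92]).

1. *Computing $\mathrm{col}(H,G)$ is #W[1]-hard with parameter $|H|$. Under ETH, it cannot be done in time $g(H)\,|G|^{o(|H|/\log|H|)}$ for any function $g$.*
2. *For every $t$, there are a template $H$ with $|H|=O(t)$ and $t$-equivalent $H$-colored graphs $G,G'$, with the same color class sizes, such that $\mathrm{col}(H,G)>0=\mathrm{col}(H,G')$.*

Part 1 is usually stated for arbitrary graphs $H$. To obtain a template, replace each vertex by a path with one copy per incident edge, and join the corresponding color classes by identity matchings. Then subdivide every edge. This preserves the count and multiplies $|H|$ by at most a constant.

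In Part 2, $H$ is a subdivided cubic expander, and the colorful copies are the solutions of the parity equations of [CFI92]. All our reductions are Turing reductions.

## 3. Problem Statement and Main Result

**Definition 3.1.** The *fixed-size uniform reliability* problem for a query $Q$, written $\mathsf{FUR}(Q)$, takes an instance $I$ and a number $k$, and asks for
$$N_k(Q,I)=|\{J\subseteq I : |J|=k,\ J\models Q\}|.$$
The query is fixed, $k$ is the parameter, and $n=|I|$.

We have $P_Q(I)=\sum_k N_k(Q,I)\,p^k(1-p)^{n-k}$. This relation is triangular. So, given $n$, the numbers $N_0,\dots,N_k$ and the residue of $P_Q(I)$ modulo $p^{k+1}$ determine each other in polynomial time.

**Theorem 3.2.** *Let $Q$ be a Boolean combination of CQs, and let $K$ be its set of constants. Exactly one of the following holds.*

1. *$\mathsf{FUR}(Q)$ is solvable in polynomial time. Moreover, for some $t$, instances that are $t$-equivalent over $K$ have the same $N_k$ for all $k$.*
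2. *$\mathsf{FUR}(Q)$ is #W[1]-hard and, under ETH, cannot be solved in time $g(k)\,n^{o(k/\log k)}$ for any function $g$. Moreover, for every $t$, there are instances that are $t$-equivalent over $K$ and have different $N_k$ for some $k=O(t)$.*

We call $Q$ *tame* in the first case and *wild* in the second. The statements on $t$-equivalence make the cases incompatible, so we only have to prove that one of them holds.

To model duplicate facts, give every relation one extra position, which holds an identifier. Let $Q^+$ be the query $Q$ with a fresh variable in the extra position of each atom. Then $\mathsf{FUR}(Q^+)$ is the problem for $Q$ on databases where a fact can have several occurrences, and we choose $k$ occurrences.

**Theorem 3.3.**

1. *A CQ without self-joins is tame if and only if it is hierarchical.*
2. *Let $Q$ be a constant-free UCQ. If $Q$ is safe, then $\mathsf{FUR}(Q)$ and $\mathsf{FUR}(Q^+)$ are solvable in polynomial time. If $Q$ is unsafe and FP ≠ #P, then $Q^+$ is wild.*
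3. *There is a constant-free UCQ that is both unsafe and tame.*

We prove Theorem 3.2 in Sections 4–7, and Theorem 3.3 in Section 8.

## 4. Reducing from Avoidance Functions to Arbitrary Queries

We first decompose a query into simpler functions, and show that it inherits hardness from each of them. We then state the test for hardness, and give the algorithm that applies when the test finds none.

**Decomposing a query.** The following notions are relative to a finite set $K$ of constants.

- A constant is *free* if it is not in $K$. A fact is *ground* if it has no free constant.
- An instance is *proper* if it has no ground fact. We write $I^\circ$ for $I$ without its ground facts.
- $X\oplus Y$ is the union of $X$ and $Y$ after renaming their free constants apart.
- A nonempty proper instance is *connected* if it cannot be split into two nonempty parts that share no free constant.
- $C\to J$ means that some map fixes $K$ pointwise, sends free constants to free constants, and sends every fact of $C$ to a fact of $J$.

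A *$K$-function* is a rational linear combination of indicators $J\mapsto[C\to J]$. These functions are closed under products, because $[C\to J]\,[C'\to J]=[C\oplus C'\to J]$.

A CQ with constants in $K$ is a disjunction of such indicators, one for each way of sending some of its variables to $K$. Hence every Boolean combination of such CQs is a $K$-function. For the same reason, a $K$-function is a $K'$-function for every finite $K'\supseteq K$.

An *avoidance function* has the form
$$\sigma(J)=\prod_{C\in\mathcal C}\bigl(1-[C\to J]\bigr),$$
where $\mathcal C$ is a finite set of connected instances, called its *patterns*. We have $\sigma(\emptyset)=1$ and $\sigma(J)=\sigma(J^\circ)$. Also, $J\to J'$ implies $\sigma(J)\ge\sigma(J')$. Since the patterns are connected, $\sigma(X\oplus Y)=\sigma(X)\sigma(Y)$. Thus, for proper $X$ and $Y$,
$$P_\sigma(X)\in1+p\,\mathbb Z[p],\qquad P_\sigma(X\oplus Y)=P_\sigma(X)\,P_\sigma(Y).$$

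**Lemma 4.1.** *For every $K$-function $f$, there are a finite set $\Sigma(f)$ of distinct avoidance functions and rationals $c_{D,\sigma}$ such that*
$$f(D\cup X)=\sum_{\sigma\in\Sigma(f)}c_{D,\sigma}\,\sigma(X)\tag{1}$$
*for every set $D$ of ground facts and every proper $X$. Each $\sigma\in\Sigma(f)$ has $c_{D,\sigma}\neq0$ for some $D$.*

*Proof.* Fix $D$. As a function of $X$, the indicator $[C\to D\cup X]$ is zero if some ground fact of $C$ is missing from $D$. Otherwise it is the product of $[C'\to X]$ over the connected components $C'$ of $C^\circ$. Write each factor as $1-(1-[C'\to X])$, expand, and collect equal functions. There are finitely many sets $D$. Discard the functions whose coefficient is zero for all of them. ∎

Averaging (1) over subinstances gives
$$P_f(D\cup X)=\sum_\sigma\mu_{D,\sigma}\,P_\sigma(X),\qquad\text{where}\quad\mu_{D,\sigma}=\sum_{D'\subseteq D}c_{D',\sigma}\,p^{|D'|}(1-p)^{|D\setminus D'|}.\tag{2}$$

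**Transferring hardness.** All our reductions have the same form. A *substitution* for a template $H$ turns an $H$-colored graph $G$ into an instance $\mathcal T(G)$ as follows.

- Start with a fixed instance on a fixed finite set of *base* constants.
- For each vertex, create fresh constants and add a copy of a fixed instance on these and the base constants.
- For each edge, create fresh constants and add a copy of a fixed instance on these, the constants of the two endpoints, and the base constants.

The copied instances depend only on the colors involved, and each of their facts contains a non-base constant.

**Definition 4.2.** A $K$-function $f$ is *hard* if there is a constant $c$ with the following property. From any template $H$ we can compute a finite list of substitutions $\mathcal T_i$ such that $\mathrm{col}(H,G)$ is computable from $H$, the sizes $|V_h|$, and the residues $P_f(\mathcal T_i(G))\bmod p^{c|H|}$ alone. This computation must take time $g(H)\,|G|^{O(1)}$ for a computable $g$.

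Hardness is a property of the function, and does not change when we enlarge $K$.

**Lemma 4.3.** *A hard query satisfies Case 2 of Theorem 3.2.*

*Proof.* The residues are determined by the sizes of the instances and the numbers $N_k$ with $k<c|H|$. So Theorem 2.1(1) gives both complexity bounds.

For the last statement, we may assume that $t$ is at least the maximum arity. Take $2t$-equivalent graphs $G,G'$ from Theorem 2.1(2). Each non-base constant of $\mathcal T_i(G)$ is given by a vertex or an edge of $G$, together with a position in the copied instance. Duplicator can thus simulate each pebble on the instances by at most two pebbles on the graphs, keeping positions and base constants unchanged. Hence $\mathcal T_i(G)$ and $\mathcal T_i(G')$ are $t$-equivalent, and in particular have the same size.

Since $\mathrm{col}(H,G)\ne\mathrm{col}(H,G')$, one of these pairs has different residues. It therefore has different $N_k$ for some $k<c|H|=O(t)$. ∎

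**Lemma 4.4.** *If some $\sigma\in\Sigma(f)$ is hard, then $f$ is hard.*

*Proof.* Choose $D$ minimal with $c_{D,\sigma}\ne0$, so that $\mu_{D,\sigma}=c_{D,\sigma}\,p^{|D|}\neq0$.

The maps $P_\tau$ for $\tau\in\Sigma(f)$ are characters of the monoid of proper instances, up to renaming, under $\oplus$. They are distinct, because setting $p=1$ in $P_\tau(X)$ gives $\tau(X)$. Distinct characters are linearly independent. So there are proper instances $X_j$ for which the square matrix $(P_\tau(X_j))$ is invertible over $\mathbb Q(p)$. By (2),
$$P_f\bigl(D\cup(I^\circ\oplus X_j)\bigr)=\sum_\tau P_\tau(X_j)\cdot\mu_{D,\tau}\,P_\tau(I).$$

Solving this system expresses $P_\sigma(I)$ as a fixed $\mathbb Q(p)$-linear combination of the left-hand sides. Its poles at $p=0$ cost only a constant amount of extra precision. Finally, if $\mathcal T$ is a substitution, then so is $G\mapsto D\cup(\mathcal T(G)^\circ\oplus X_j)$. ∎

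**The test and the algorithm.** We can now state what separates the two cases.

**Definition 4.5.** Let $\chi$ be an avoidance function. Two non-ground facts $\alpha,\beta\notin I$ are *correlated over* a proper instance $I$ if
$$P_\chi(I)\,P_\chi(I+\alpha+\beta)\ne P_\chi(I+\alpha)\,P_\chi(I+\beta).$$
We say that $\chi$ is *local* if facts that share no free constant are never correlated.

**Theorem 4.6.** *Every avoidance function that is not local is hard.*

We prove this in Sections 5–7. It implies the main result as follows.

*Proof of Theorem 3.2.* Say that an instance has *rank at most $r$* over $K$ if each fact has at most $r$ distinct free constants. We show by induction on $r$ that, for every $K$, each $K$-function $f$ is hard or has the following property.

$(\ast_r)$ On instances of rank at most $r$, the polynomial $P_f$ is computable in polynomial time, and is invariant under $t$-equivalence over $K$ for some $t$.

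Taking $r$ to be the maximum arity and applying Lemma 4.3 then proves the theorem.

For $r=0$ there are finitely many instances, and atomic sentences tell them apart.

Let $r\ge1$, and suppose that $f$ is not hard. Let $K'$ be $K$ with $r$ new constants. By Lemma 4.4, no $\sigma\in\Sigma(f)$ is hard. So each $\sigma$ is local by Theorem 4.6, and satisfies $(\ast_{r-1})$ as a $K'$-function by induction. By (2), it suffices to treat $P_\sigma(I)$ for proper $I$ of rank at most $r$.

For $\alpha\in I$, let $I_\alpha$ consist of the facts of $I$ that share a free constant with $\alpha$, including $\alpha$ itself. By locality, deleting a fact outside $I_\alpha$ does not change the ratio $P_\sigma(I-\alpha)/P_\sigma(I)$. We may delete all these facts, one at a time.

If every fact has its own probability $p_\alpha$, the expectation of $\sigma$ is affine in each $p_\alpha$. The chain rule therefore gives $p\,\frac{d}{dp}P_\sigma(I)=\sum_\alpha\bigl(P_\sigma(I)-P_\sigma(I-\alpha)\bigr)$. Dividing by $P_\sigma(I)$, we obtain
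$$\frac{p\,\frac{d}{dp}P_\sigma(I)}{P_\sigma(I)}=\sum_{\alpha\in I}\left(1-\frac{P_\sigma(I_\alpha-\alpha)}{P_\sigma(I_\alpha)}\right).\tag{3}$$

Rename the free constants of $\alpha$ into $K'\setminus K$, and keep the other free constants outside $K'$. This does not change $P_\sigma$. Afterwards, $I_\alpha$ and $I_\alpha-\alpha$ have rank at most $r-1$ over $K'$.

Hence $2n$ recursive calls give the right-hand side of (3) as a power series $\sum_{i\ge1}s_ip^i$, modulo $p^{n+1}$. The divisors lie in $1+p\,\mathbb Z[p]$, so all numbers involved have polynomially many bits. The coefficients $q_j$ of $P_\sigma(I)$ follow from $q_0=1$ and $jq_j=\sum_{i=1}^j s_iq_{j-i}$. This takes polynomial time.

For invariance, let $t$ be given by $(\ast_{r-1})$, and let $a$ be the maximum arity. The instances $I_\alpha$ and $I_\alpha-\alpha$ are quantifier-free definable in $I$ once the constants of $\alpha$ are named. By (E), two $(t+a)$-equivalent instances have the same multiset of summands in (3). They therefore have the same $P_\sigma$. ∎

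## 5. Defining the Main Reduction

In this section and the next two, we prove Theorem 4.6. Fix an avoidance function $\chi$ over $K$ that is not local, and let $s\ge1$ bound the number of facts in its patterns.

There are three steps. Here we move two correlated facts far apart, and use them to build gadgets. In Section 6, we show that the resulting instances behave as a spin system with a nondegenerate interaction. In Section 7, we recover $\mathrm{col}(H,G)$ from a few coefficients of its partition function.

**Isolating two avoidance functions.** The expansion (2) can have many terms, of both signs. The next lemma lets us reason as if it had only two.

**Lemma 5.1.** *Let $\Sigma$ be a nonempty finite set of distinct avoidance functions over a common set of constants. There is a connected graph on $\Sigma$ with the following property. Suppose that a homogeneous polynomial $\Phi$ over $\mathbb Q(p)$, in variables $(y_\sigma)_{\sigma\in\Sigma}$, vanishes at $(P_\sigma(X))_\sigma$ for every proper $X$. Then, for every edge $\{\sigma,\sigma'\}$, setting all variables other than $y_\sigma,y_{\sigma'}$ to zero makes $\Phi$ identically zero.*

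*Proof.* Give $p$ a transcendental value in $(0,1)$. This embeds $\mathbb Q(p)$ in $\mathbb R$.

For every ordered pair with $\sigma\not\le\sigma'$ pointwise, choose a proper instance on which $\sigma$ is $1$ and $\sigma'$ is $0$. By monotonicity, $P_\sigma=1>P_{\sigma'}$ on this instance. Call the chosen instances $X_1,\dots,X_m$, and let
$$u_\sigma=\bigl(\log P_\sigma(X_j)\bigr)_{j\le m}\in(-\infty,0]^m.$$

We claim that the $u_\sigma$ are distinct vertices of their convex hull. Suppose that $u_\sigma$ is a convex combination, with positive coefficients, of points $u_{\sigma'}$ with $\sigma'\ne\sigma$.

- If $\sigma\not\le\sigma'$ for one of them, some coordinate is zero in $u_\sigma$ and negative in $u_{\sigma'}$. This is impossible, because no coordinate is positive.
- Otherwise, each of them has $u_{\sigma'}\ge u_\sigma$, strictly in some coordinate because $\sigma'\not\le\sigma$. This is also impossible.

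Our graph is the edge graph of this polytope, which is connected.

Consider the function $\theta\mapsto\Phi\bigl((e^{\langle\theta,u_\sigma\rangle})_\sigma\bigr)$. It vanishes on $\mathbb N^m$, as we see by taking $X$ to be the $\oplus$-sum of $\theta_j$ copies of each $X_j$. It is a finite linear combination of exponentials $e^{\langle\theta,v\rangle}$, and these are linearly independent on $\mathbb N^m$ for distinct real vectors $v$. So it vanishes on $\mathbb R^m$.

Choose $\theta_0$ whose inner product is maximized over the polytope exactly on the edge $\{\sigma,\sigma'\}$. Put $\theta=N\theta_0+\theta_1$, rescale by homogeneity, and let $N\to\infty$. We find that $\Phi$ vanishes when $y_\sigma=e^{\langle\theta_1,u_\sigma\rangle}$, $y_{\sigma'}=e^{\langle\theta_1,u_{\sigma'}\rangle}$, and all other variables are zero. As $\theta_1$ varies, $y_{\sigma'}/y_\sigma$ takes every positive value. Hence the restricted polynomial is zero. ∎

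**Lengthening the correlation.** Two free constants of an instance are *adjacent* if they occur in a common fact. The *distance* between two facts is the distance between their sets of free constants in this graph. Distances are always taken relative to $K$.

**Lemma 5.2.** *For every $\ell$, there are facts $\alpha,\beta$ that are correlated over some $I$ and have distance at least $\ell$ in $I+\alpha+\beta$.*

*Proof.* The case $\ell=1$ is the failure of locality. We show how to pass from $\ell$ to $2\ell$.

Let $A$ be the set of free constants of $\alpha$, and apply (2) to $\chi$ as a $(K\cup A)$-function. Write $I=D\cup Y$, with $D$ ground and $Y$ proper over $K\cup A$. Over this set, $\alpha$ is ground and $\beta$ is not. Let
$$x_\sigma=P_\sigma(Y+\beta)/P_\sigma(Y).$$

We claim that $x$ is nonconstant on the support of $\mu_D$ or on that of $\mu_{D+\alpha}$. Otherwise, its two constant values would be $P_\chi(I+\beta)/P_\chi(I)$ and $P_\chi(I+\alpha+\beta)/P_\chi(I+\alpha)$, which are different. But the two supports meet: at $p=0$, both vectors equal $(c_{\emptyset,\sigma})_\sigma$, whose entries sum to $\chi(\emptyset)=1$.

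Choose $D'\in\{D,D+\alpha\}$ accordingly, and apply Lemma 5.1 to the support of $\mu_{D'}$. Some edge has $x_\sigma\ne x_{\sigma'}$. Put $w_\tau=\mu_{D',\tau}\,P_\tau(Y)^2$, and
$$\Phi(y)=\Bigl(\sum_\tau w_\tau y_\tau\Bigr)\Bigl(\sum_\tau w_\tau x_\tau^2y_\tau\Bigr)-\Bigl(\sum_\tau w_\tau x_\tau y_\tau\Bigr)^2.$$
On that edge, $\Phi$ restricts to $w_\sigma w_{\sigma'}(x_\sigma-x_{\sigma'})^2\,y_\sigma y_{\sigma'}$, which is nonzero. So $\Phi$ is nonzero at $(P_\tau(X))_\tau$ for some $X$ that is proper over $K\cup A$.

Take two copies $Y'+\beta'$ and $Y''+\beta''$ of $Y+\beta$, which share only constants of $K\cup A$ with each other and with $X$. By (2), the nonvanishing of $\Phi$ says that $\beta'$ and $\beta''$ are correlated over $D'\cup X\cup Y'\cup Y''$. Every path between them passes through $A$, and so has length at least $2\ell$. ∎

**Defining the gadgets.** Take $I,\alpha,\beta$ from Lemma 5.2 with $\ell=s+3$. In $I+\alpha+\beta$, let $A$ be the set of free constants at distance exactly $1$ from the free constants of $\alpha$. Define $B$ in the same way from $\beta$. The distance between $A$ and $B$ exceeds $s$.

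We split $I$ into five parts.

- $Y_A$ consists of the facts that share a free constant with $\alpha$, and $Y_B$ of those that share one with $\beta$.
- $D_A$ consists of the facts whose free constants all lie in $A$, and $D_B$ of those whose free constants all lie in $B$.
- $\Gamma$ consists of the remaining facts. It is our *edge gadget*.

Every fact of $\Gamma$ has a free constant outside $A\cup B$. A *left pendant* is any instance that is proper over $K\cup A$, and a *right pendant* is any instance that is proper over $K\cup B$. For example, $Y_A$ and $Y_A+\alpha$ are left pendants.

Let $F$ be a bipartite multigraph, with a pendant $X_v$ of the appropriate side at each vertex $v$. We build an instance $I(F)$ as follows.

- For each left vertex $v$, create a fresh copy of $A$, called the *terminal* of $v$. Add copies of $D_A$ and $X_v$ on it.
- Treat each right vertex in the same way, using $B$ and $D_B$.
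- For each edge, add a copy of $\Gamma$ in which $A$ and $B$ are replaced by the terminals of the endpoints.

In each copy, the constants of $K$ are unchanged, and all other non-terminal constants are fresh. Different copies share no fact, and different terminals are at distance greater than $s$.

**Defining the reduction.** Let $H$ be a template. Choose a pendant $X_h$ and an integer $z_h\ge1$ for each vertex $h$, and an integer $m_e\ge0$ for each edge $e$.

Given an $H$-colored graph $G$, let $G_z$ be obtained by replacing each vertex of color $h$ with $z_h$ copies. Two copies are adjacent when their originals are. Give every vertex of color $h$ the pendant $X_h$, and replace every edge that maps to $e$ with $m_e$ parallel edges.

This gives a multigraph $F$, and we set $\mathcal T(G)=I(F)$. For each choice of the parameters, $\mathcal T$ is a substitution.

## 6. Obtaining the Spin System

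Apply (2) to $\chi$ over $K\cup A$, with ground facts $D_A$. Let $\Sigma_A$ be the set of avoidance functions whose coefficient $\mu_\sigma:=\mu_{D_A,\sigma}$ is nonzero. Define $\Sigma_B$ and its coefficients in the same way, and treat the two sets as disjoint. We call their members *spins*. For $\sigma\in\Sigma_A$ and $\tau\in\Sigma_B$, let
$$M(\sigma,\tau)=P_{\sigma\cdot\tau}(\Gamma)\in1+p\,\mathbb Z[p].$$

**Claim 6.1.** *For every $F$,*
$$P_\chi(I(F))=\sum_{(\sigma_v)}\ \prod_v\mu_{\sigma_v}P_{\sigma_v}(X_v)\prod_{uv\in E(F)}M(\sigma_u,\sigma_v),\tag{4}$$
*where left vertices range over $\Sigma_A$ and right vertices over $\Sigma_B$.*

*Proof.* Let $J\subseteq I(F)$. The *star* $J_v$ consists of the facts of $J$ in the copies made for $v$ and for its incident edges, with one modification. In each copy of $\Gamma$, the far terminal is replaced by fresh constants, separately for each edge. We first show that
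$$\chi(J)=\prod_v\chi(J_v).$$

We have $J_v\to J$, so $\chi(J_v)=0$ implies $\chi(J)=0$. Conversely, suppose that a pattern maps to $J$. Its image is connected and has at most $s$ facts, so it meets at most one terminal. If it meets the terminal of $v$, it lies in $J_v$. If it meets none, it lies in a single copy of $\Gamma$ or of a pendant, and so again lies in a star.

Now expand each $\chi(J_v)$ by (1), over $K$ and the terminal of $v$. The non-ground part of $J_v$ is an $\oplus$-sum, with one summand for the pendant and one for each edge. So each avoidance function factors over these summands.

Finally, average over $J$. The copies are sampled independently. The facts on the terminal of $v$ contribute $\mu_{\sigma_v}$, and its pendant contributes $P_{\sigma_v}(X_v)$. An edge $uv$ occurs in two stars, and contributes $M(\sigma_u,\sigma_v)$. ∎

Equip $\Sigma_A$ and $\Sigma_B$ with the graphs of Lemma 5.1. Let $L(\sigma,\tau)=\log M(\sigma,\tau)$, a formal power series in $p\,\mathbb Q[[p]]$.

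**Claim 6.2.** *There are edges $\{\sigma,\sigma'\}$ of $\Sigma_A$ and $\{\tau,\tau'\}$ of $\Sigma_B$ such that*
$$\Delta:=L(\sigma,\tau)-L(\sigma,\tau')-L(\sigma',\tau)+L(\sigma',\tau')\ne0.$$

*Proof.* Suppose not. By summing along paths in the two connected graphs, the expression vanishes for all $\sigma,\sigma',\tau,\tau'$. So $M$ has rank one.

The four instances $I$, $I+\alpha$, $I+\beta$ and $I+\alpha+\beta$ have the form $I(F)$, where $F$ is a single edge. The left pendant is $Y_A$ or $Y_A+\alpha$, and the right pendant is $Y_B$ or $Y_B+\beta$. By (4), their values of $P_\chi$ form a $2\times2$ matrix of rank at most one. This contradicts the correlation of $\alpha$ and $\beta$. ∎

Fix these two edges. Let $\mathbf e_\sigma$ denote the standard basis vector of a spin $\sigma$, and put $\delta_A=\mathbf e_{\sigma'}-\mathbf e_\sigma$ and $\delta_B=\mathbf e_{\tau'}-\mathbf e_\tau$. Then $\Delta=\delta_A^{\mathsf T}L\,\delta_B$.

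## 7. Recovering the Colorful Count

We now extract $\mathrm{col}(H,G)\cdot\Delta^{|H|}$ from the polynomials $P_\chi(\mathcal T(G))$.

**Choosing the pendants.** For a left pendant $X$, let
$$b(X)=\sum_{\sigma\in\Sigma_A}\mu_\sigma P_\sigma(X)=P_\chi(D_A\cup X),\qquad\pi_X(\sigma)=\frac{\mu_\sigma P_\sigma(X)}{b(X)}.$$
We have $b(X)\in1+p\,\mathbb Z[p]$, and the entries of $\pi_X$ sum to $1$. We use the same notation for right pendants.

For a vector $\pi$ whose entries sum to $1$, the *cumulant tensors* $\kappa_d(\pi)$ are defined recursively by
$$\sum_\sigma\pi(\sigma)\,\mathbf e_\sigma^{\otimes d}=\sum_\rho\ \bigotimes_{S\in\rho}\kappa_{|S|}(\pi).\tag{5}$$
Here $\rho$ ranges over the partitions of $\{1,\dots,d\}$, and the factor for a block $S$ occupies the positions in $S$. The entries of $\kappa_d(\pi)$ are polynomials of degree at most $d$ in $\pi$.

**Claim 7.1.** *For $d\in\{1,2,3\}$, the tensor $\delta_A^{\otimes d}$ is a finite $\mathbb Q(p)$-linear combination of tensors $\kappa_d(\pi_X)$ for left pendants $X$. The same holds for $\delta_B$ and right pendants.*

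*Proof.* Let $\varphi$ be a linear form that vanishes on all the $\kappa_d(\pi_X)$. It suffices to show that $\varphi(\delta_A^{\otimes d})=0$.

Put $b(y)=\sum_\sigma\mu_\sigma y_\sigma$. The expression
$$b(y)^d\ \varphi\Bigl(\kappa_d\bigl((\mu_\sigma y_\sigma/b(y))_\sigma\bigr)\Bigr)$$
is a homogeneous polynomial that satisfies the hypothesis of Lemma 5.1. The coefficients $\mu_\sigma,\mu_{\sigma'}$ on our fixed edge are nonzero. So $\varphi$ vanishes on $\kappa_d(\mathbf e_\sigma+q\,\delta_A)$ for every rational $q$. For $d=1,2,3$, these tensors are
$$\mathbf e_\sigma+q\,\delta_A,\qquad q(1-q)\,\delta_A^{\otimes2},\qquad q(1-q)(1-2q)\,\delta_A^{\otimes3}.$$
Taking $q=0$ and $q=\frac13$ gives the conclusion. ∎

**Extracting a coefficient.** Fix the pendants $X_h$, and write $\pi_h=\pi_{X_h}$. Let $Z$ be $P_\chi(\mathcal T(G))$ divided by $\prod_h b(X_h)^{z_h|V_h|}$. By (4),
$$Z=\mathbb E\,\exp\Bigl(\sum_{e\in E(H)}m_e\sum_{uv\mapsto e}L(\sigma_u,\sigma_v)\Bigr).\tag{6}$$
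The inner sum ranges over the edges of $G_z$ that map to $e$. The symbol $\mathbb E$ denotes the sum over all spin assignments, weighted by the product of the factors $\pi_h(\sigma_v)$, where $h$ is the color of $v$.

Since $p$ divides $L$, the residue of $Z$ modulo $p^N$ is a polynomial of degree less than $N$ in the numbers $m_e$.

**Claim 7.2.** *The coefficient of $\prod_e m_e$ in $Z$ is a polynomial of degree at most $3$ in each $z_h$. Its coefficient of $\prod_h z_h$ is*
$$\mathrm{col}(H,G)\cdot\Bigl\langle\ \bigotimes_{e}L,\ \bigotimes_h\kappa_{\deg h}(\pi_h)\Bigr\rangle,\tag{7}$$
*where both tensors have one position for each incidence between a vertex and an edge of $H$.*

*Proof.* By (6), the coefficient of $\prod_e m_e$ is a sum over the ways to choose, for each $e$, one edge $uv$ of $G_z$ that maps to $e$. The summand is $\mathbb E\prod L(\sigma_u,\sigma_v)$, with the product over the chosen edges.

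Such a choice sends each incidence at $h$ to a vertex of color $h$. Apply (5) at every vertex that is used, and exchange the summations. We obtain a sum over families $(\rho_h)$, where $\rho_h$ partitions the incidences at $h$. Each family contributes a contraction of cumulant tensors, multiplied by the number of choices that send every block to a single vertex. Different blocks may go to the same vertex.

That number equals the corresponding number for $G$, multiplied by $\prod_h z_h^{|\rho_h|}$. This proves the degree bound. The monomial $\prod_h z_h$ arises only when every $\rho_h$ has one block. The choices in $G$ are then exactly those counted by $\mathrm{col}(H,G)$, and the contraction is the one in (7). ∎

*Proof of Theorem 4.6.* At each vertex $h$, use the linear combination of Claim 7.1 for its side and degree. Compute (7) for every resulting choice of pendants. Add the results, each weighted by the product of its coefficients in these combinations. Since (7) is linear in each cumulant tensor, the total is
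$$\mathrm{col}(H,G)\cdot(\delta_A^{\mathsf T}L\,\delta_B)^{|H|}=\mathrm{col}(H,G)\cdot\Delta^{|H|}.$$

It remains to bound the precision. The six combinations and $\Delta$ depend only on $\chi$. Let $c_0$ bound both the order of vanishing of $\Delta$ at $p=0$ and the pole orders of the coefficients in the combinations. Put $N=3c_0|H|+1$.

The template has at most $2|H|$ vertices. So knowing the quantities (7) modulo $p^N$ gives the total modulo $p^{c_0|H|+1}$. To this precision $\Delta^{|H|}$ is nonzero, so we obtain $\mathrm{col}(H,G)$.

We compute (7) modulo $p^N$ by interpolation, using the values $0\le m_e<N$ and $1\le z_h\le4$. The list of substitutions depends only on $H$. The computation uses only the sizes $|V_h|$ and the residues $P_\chi(\mathcal T(G))\bmod p^N$, and takes time $g(H)\,|G|^{O(1)}$. Thus $\chi$ is hard. ∎

This completes the proof of Theorem 3.2.

## 8. Locating the Boundary

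We now prove the three parts of Theorem 3.3.

**Case of queries without self-joins.** For a hierarchical CQ $Q$ without self-joins, the algorithm of [DS07] computes $P_Q$ recursively. It looks up ground atoms, multiplies over subqueries with no common variable, and uses
$$P_Q=1-\prod_a\bigl(1-P_{Q[a/x]}\bigr)$$
when $x$ occurs in every atom. By (E) and induction, $P_Q$ is invariant under $t$-equivalence, where $t$ is the number of variables. So $Q$ is not wild, and is therefore tame.

Suppose instead that $Q$ is not hierarchical, as witnessed by variables $x$ and $y$. We follow the substitution of [AK22, Section 4]. Let $Q'$ have an atom $U'(x)$, $U'(x,y)$ or $U'(y)$ for each atom of $Q$, over a relation $U$, that contains respectively $x$ but not $y$, both variables, or $y$ but not $x$. All three kinds occur, so $1-Q'$ is an avoidance function over the empty set.

Consider the instance formed by the $m$ atoms of $Q'$, with $x$ and $y$ read as distinct constants. Its value of $P_{1-Q'}$ is $1-p^m$, and removing any fact changes the value to $1$. So a unary fact on $x$ and a unary fact on $y$ are correlated over the remaining facts. By Theorem 4.6, $1-Q'$ is hard, and so is $Q'$.

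We turn an instance $I'$ for $Q'$ into an instance $I$ for $Q$. Replace each fact by the corresponding atom of $Q$, using its values for $x$ and $y$ and one fixed constant for all other variables. Add one fact in the same way for each of the $j$ atoms that contain neither $x$ nor $y$. Then $P_Q(I)=p^jP_{Q'}(I')$, and substitutions are mapped to substitutions. So $Q$ is hard, and it is wild by Lemma 4.3. This proves Part 1.

**Case of duplicate facts.** We use two published results on constant-free UCQs. The probability of a safe UCQ is computable in polynomial time for arbitrary rational fact probabilities [DS12]. For an unsafe UCQ, this is #P-hard even when every fact has probability $\frac12$ or $1$ [KS21].

A fact with $m$ occurrences behaves as a single fact of probability $1-(1-p)^m$. If $Q$ is safe, we can thus evaluate $P_Q$ and $P_{Q^+}$ at $n+1$ rational points and interpolate.

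Now suppose that $Q$ is unsafe and $Q^+$ is tame. Take an instance with $n$ facts, each of probability $\frac12$ or $1$. Give each fact of the first kind one occurrence, and each fact of the second kind $2n+2$ occurrences. Evaluate $P_{Q^+}$ at $p=\frac12$.

The result differs from the desired probability by at most $n\,2^{-2n-2}<2^{-n-1}$. That probability is a multiple of $2^{-n}$, so rounding recovers it, and FP = #P. This proves Part 2.

**An unsafe query that is tame.** Let $R,T$ be unary relations and $S_1,\dots,S_8$ be binary relations. We abbreviate $R(x)$, $T(y)$ and $S_i(x,y)$ by their relation symbols, and define
$$\begin{aligned}Q^*=\exists x\,\exists y\ \bigl(\,&RS_1S_2S_3\ \vee\ S_1S_4\ \vee\ S_2S_4S_5\ \vee\ S_3S_4S_5S_6S_8\\&\vee\ S_5S_6S_7\ \vee\ S_6S_7S_8\ \vee\ S_7S_8T\,\bigr).\end{aligned}$$

The disjuncts are connected, none implies another, and they are all linked through shared relation symbols. There is no separator variable, since the first disjunct forces it to be $x$ and the last forces it to be $y$. Thus $Q^*$ is unsafe by the criterion of [DS12].

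Fix an instance $I$ and an ordered pair $(a,b)$. For $i,j\in\{0,1\}$, let $M_{ab}(i,j)$ be the probability that no disjunct holds at $(a,b)$, when $R(a)$ has truth value $i$ and $T(b)$ has truth value $j$. Here the binary facts of $I$ are kept with probability $p$.

**Lemma 8.1.** *The matrix $M_{ab}$ has rank one.*

*Proof.* Suppose first that some fact $S_i(a,b)$ is missing from $I$, and delete the disjuncts that use it.

- If $i\in\{1,2,3\}$, the matrix does not depend on $R$. If $i\in\{7,8\}$, it does not depend on $T$.
- If $i\in\{4,5,6\}$, the fourth disjunct is deleted. The survivors among the first three then share no symbol with the survivors among the last three.

In each case, the matrix is a function of the row times a function of the column.

Suppose now that all eight facts are in $I$. Give a subset of size $j$ the weight $w^j$, where $w=p/(1-p)$. Let $W$ be the total weight of the subsets that satisfy none of the five middle disjuncts. Define $W_R$, $W_T$ and $W_{RT}$ by also requiring $S_1S_2S_3$, requiring $S_7S_8$, or requiring both. Up to a nonzero factor,
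$$\det M_{ab}=W\,W_{RT}-W_R\,W_T.$$

Let $\ell_0$ be the weight of the subsets of $\{S_1,\dots,S_4\}$ that avoid $S_1S_4$, and $\ell_1$ the weight of those that also avoid $S_2S_4$. Let $r_0$ be the weight of the subsets of $\{S_6,S_7,S_8\}$ that avoid $S_6S_7S_8$, and $r_1$ the weight of those that avoid $S_6S_7$. Then
$$\ell_0-\ell_1=w^2(1+w),\qquad r_0-r_1=w^2.$$

Exactly one subset is excluded by the fourth disjunct and by no other middle disjunct, namely $\{S_3,S_4,S_5,S_6,S_8\}$. Splitting on whether $S_5$ is present gives
$$W=\ell_0r_0+w\ell_1r_1-w^5,\qquad W_{RT}=w^5(1+w),$$
$$W_R=w^3(r_0+wr_1),\qquad W_T=w^2(\ell_0+w\ell_1).$$
Therefore
$$W\,W_{RT}-W_R\,W_T=w^6\bigl((\ell_0-\ell_1)(r_0-r_1)-w^4(1+w)\bigr)=0.\qquad∎$$

Write $M_{ab}(i,j)=M_{ab}(0,0)\,\lambda_{ab}^{\,i}\,\nu_{ab}^{\,j}$. Different ordered pairs use different binary facts. So, conditioning on the unary facts,
$$1-P_{Q^*}(I)=\prod_{a,b}M_{ab}(0,0)\prod_{R(a)\in I}\Bigl(1-p+p\prod_b\lambda_{ab}\Bigr)\prod_{T(b)\in I}\Bigl(1-p+p\prod_a\nu_{ab}\Bigr).$$
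This expression is computable in polynomial time, and it is invariant under $2$-equivalence. Thus $Q^*$ is tame, which proves Part 3.

## 9. Concluding Remarks

We have classified the cost of counting the satisfying subinstances of a given size, for every Boolean combination of CQs. Unless FPT = #W[1], a fixed-parameter algorithm exists only when a polynomial-time algorithm does. Unconditionally, the two sides of the classification differ in whether counting logic with boundedly many variables determines the counts.

Several questions remain. Our test for locality quantifies over all instances, and we do not know whether tameness is decidable. The query $Q^*$ shows that a syntactic criterion would have to account for cancellations that depend on the probabilities being equal. Our lower bound on the exponent loses a factor of $\log k$, inherited from Theorem 2.1. Finally, we use both monotonicity under homomorphisms and the bounded size of patterns, so queries with inequalities, negated atoms or recursion would need further ideas.

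## References

[AK22] A. Amarilli and B. Kimelfeld. Uniform reliability of self-join-free conjunctive queries. *Logical Methods in Computer Science*, 18(4), 2022.

[Ama23] A. Amarilli. Uniform reliability for unbounded homomorphism-closed graph queries. *ICDT*, 2023. arXiv:2209.11177.

[BFL24] M. Bienvenu, D. Figueira, and P. Lafourcade. When is Shapley value computation a matter of counting? *PODS*, 2024.

[CDM17] R. Curticapean, H. Dell, and D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

[CFI92] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.

[DG00] M. Dyer and C. Greenhill. The complexity of counting graph homomorphisms. *Random Structures & Algorithms*, 17, 2000.

[DS07] N. Dalvi and D. Suciu. Efficient query evaluation on probabilistic databases. *The VLDB Journal*, 16(4), 2007.

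[DS12] N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM*, 59(6), 2012.

[FG04] J. Flum and M. Grohe. The parameterized complexity of counting problems. *SIAM Journal on Computing*, 33(4), 2004.

[FLS07] M. Freedman, L. Lovász, and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. *Journal of the AMS*, 20(1), 2007.

[GGR24] A. Göbel, L. A. Goldberg, and M. Roth. The Weisfeiler-Leman dimension of conjunctive queries. *PODS*, 2024.

[Hel96] L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129(1), 1996.

[KOS24] A. Kara, D. Olteanu, and D. Suciu. From Shapley value to model counting and back. *PODS*, 2024.

[KS21] B. Kenig and D. Suciu. A dichotomy for the generalized model counting problem for unions of conjunctive queries. *PODS*, 2021.

[LBKS20] E. Livshits, L. Bertossi, B. Kimelfeld, and M. Sebag. The Shapley value of tuples in query answering. *ICDT*, 2020.

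[Mar10] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[RSW21] M. Roth, J. Schmitt, and P. Wellnitz. Detecting and counting small subgraphs, and evaluating a parameterized Tutte polynomial: lower bounds via toroidal grids and Cayley graph expanders. *ICALP*, 2021.
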